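# Flower Inequalities for Clique Partitioning with a Minimum Clique Size: Their Facets and Their Integrality Gap

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the problem of partitioning a weighted complete graph into cliques of at least $S$ vertices, with the least total weight inside the cliques. Ji and Mitchell introduced a flower inequality for each set $W$ of $S+q$ vertices, $1\le q<S$, and left open how to lift it to a facet. We characterize all facets that contain its face, provided at least $2S+1$ vertices lie outside $W$. For $q\ge2$ there are exactly $(S+q)!/S!$ of them, given by the vertices of a permutahedron that depends on the size of the graph. For $q=1$ they are given by the vertices of the subtour elimination polytope without its sign constraints. When $S\ge4$, these include a copy of every facet of the cut cone on $S-1$ points.

We then ask what bound flowers can guarantee for metric weights. The relaxation of Ji and Mitchell has integrality gap $\Omega(S)$, even on the line. With flowers of all sizes, the worst-case gap becomes $\Theta(\log\min\{S,\lambda\})$, where $\lambda\ge2$ bounds the doubling constant. In the plane it is therefore bounded by an absolute constant.

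*Key words:* clique partition; flower inequalities; facets; integrality gap

## 1 Introduction

Given the complete graph $G=(V,E)$ on $n$ vertices, weights $c_e$, and an integer $2\le S\le n$, the Clique Partition Problem with Minimum clique size (CPPMIN) asks for a partition of $V$ into clusters of at least $S$ vertices that minimizes the weight inside the clusters. Let $x_e=1$ when the ends of $e$ share a cluster, and $x_e=0$ otherwise. The problem is

$$
\begin{aligned}
\min\quad & c^Tx\\
\text{s.t.}\quad & x(\delta(v))\ge S-1\qquad \forall v\in V\qquad\qquad(1)\\
& x\text{ is the incidence vector of a partition of }V.
\end{aligned}
$$

We write OPT for its value and $R(G,S)$ for the convex hull of its feasible points.

Ji and Mitchell [8] solved CPPMIN by branch-and-cut. They used the triangle and 2-partition inequalities of Grötschel and Wakabayashi [7], the pigeon inequalities of Chopra and Rao [4], and a new family. For a set $W$ of $S+q$ vertices, $1\le q<S$, their lifted **flower inequality** is

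$$(S-q)\,x(E(W))+S\,x(\delta(W))\ \ge\ (S-q)\binom{S+q}{2}.\tag{2}$$

They showed by an example that (2) need not define a facet, and asked how to lift it to one.

We ask two broader questions. Which facets, all told, lie behind a flower inequality? And how good a bound can flowers guarantee when the weights are distances, as in most of the experiments of [8]?

Section 3 answers the first question for $n\ge|W|+2S+1$. For $q\ge2$ there is an explicit list of facets, whose coefficients depend on $n$ (Theorem 4). For $q=1$ and $S\ge4$, the facets are at least as varied as those of a cut cone (Theorems 5 and 6).

Section 4 answers the second. Flowers with $|W|<2S$ leave a gap of $\Omega(S)$ on the line (Theorem 8). Flowers of all sizes give a worst-case gap of $\Theta(\log S)$ in general metrics, and a constant gap in each fixed dimension (Theorems 10 and 11).

The closest polyhedral work is that of Labbé and Özsoy [10], who found several classes of facets when cluster sizes are bounded on both sides. Conforti, Rao and Sassano [5] and Mitchell [12] studied clusters of equal size. We know of no earlier description of the facets through a flower.

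Metric CPPMIN is related to lower-bounded facility location, because the cost of a cluster of size below $2S$ is of order $S$ times the sum of the distances to its best center. Svitkina [15] and Ahmadian and Swamy [1] gave constant-factor algorithms for that problem, relying on local search. Its natural linear relaxation has an unbounded gap, even after strong tightenings; see Kolliopoulos and Moysoglou [9]. Our results concern the quality of the linear programming bound, and we do not claim a better approximation ratio.

### 1.1 Notations and Definitions

For $U\subseteq V$, $E(U)$ is the set of edges inside $U$, and $\delta(U)$ is the set of edges leaving it. For $U\subseteq W$, $\delta_W(U)=\delta(U)\cap E(W)$. A vector evaluated on a set denotes the sum of its entries there. The **slack** of a vertex is

$$s_v=x(\delta(v))-(S-1).$$

In a partition, $s_v$ is the size of the cluster of $v$ minus $S$, and we also call it the slack of that cluster. The **blocks** of a partition on $W$ are the nonempty intersections of its clusters with $W$.

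Let $f(a)=q(S-q)$, where $q=a\bmod S$. This function is subadditive. Indeed, for $0\le a,b<S$, the difference $f(a)+f(b)-f(a+b)$ is $2ab$ if $a+b\le S$, and $2(S-a)(S-b)$ otherwise.

Let $w=|W|=S+q$ and $M=\binom S2+\binom q2=\binom w2-qS$. Since $2x(E(W))+x(\delta(W))=w(S-1)+s(W)$, inequality (2) is equivalent to each of

$$x(E(W))\le M+\frac{S}{S+q}\,s(W),\tag{3}$$

$$x(\delta(W))+\frac{S-q}{S+q}\,s(W)\ge f(|W|).\tag{4}$$

The **unlifted** flower inequality of [8] is (4) with coefficient $1$ on $s(W)$. We write $F_W$ for the face of $R(G,S)$ defined by (2).

## 2 Polyhedral Theories

### 2.1 Known Results

**Theorem 1** *([8], Theorem 13) If $n>2S$, then $R(G,S)$ is full dimensional.*

**Theorem 2** *(Rado [13]) Let $\theta_1\le\dots\le\theta_w$. The convex hull of the permutations of $\theta$ is the set of $\alpha\in\mathbb R^W$ with $\alpha(B)\ge\theta_1+\dots+\theta_{|B|}$ for all $B\subseteq W$, with equality for $B=W$.*

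This hull is a permutahedron. All permutations of $\theta$ are vertices of it, since they have the same norm.

The **cut cone** on a set $W'$ is generated by the incidence vectors of the cuts $\delta_{W'}(U)$. It is full dimensional [6]. So if $a\cdot y\ge0$ defines a facet, any vector that sums to zero on every cut with $a(\delta_{W'}(U))=0$ is a multiple of $a$.

### 2.2 Inequalities that are Tight on a Flower

In the rest of Section 2 and in Section 3, we assume that $w=|W|=S+q$, $1\le q<S$, and that $O=V\setminus W$ has at least $2S+1$ vertices.

The valid inequalities that are tight on $F_W$ form a cone. By Theorem 1, its extreme rays are the facets containing $F_W$, and its dimension is the codimension of $F_W$.

**Lemma 3** *A valid inequality that is tight on $F_W$ can be written as*

$$\sum_{v\in W}\alpha_vs_v+\sum_{e\in E(W)}z_e(1-x_e)\ge\beta,\tag{5}$$

*where*

$$q\,\alpha(W)=\beta,\qquad z(\delta_W(B))=\beta\quad\text{for all }B\subset W,\ |B|=q.\tag{6}$$

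*Conversely, a valid inequality (5) that satisfies (6) and has $\beta>0$ is tight on $F_W$.*

**PROOF.** Two kinds of feasible partitions satisfy (3) at equality:

(a) $W$ is a cluster.

(b) For some $q$-set $B\subset W$, the set $W\setminus B$ is a cluster, and $B$ forms a cluster with $S-q$ vertices of $O$.

Let $g^Tx\ge g_0$ be tight on these. In (a) the partition of $O$ is arbitrary, so Theorem 1 applied to $O$ gives $g=0$ on $E(O)$.

In (b), exchange a vertex $o\in O$ in the cluster of $B$ with a vertex $o'\in O$ outside it. This gives $\sum_{v\in B}(g_{vo}-g_{vo'})=0$. The incidence vectors of the $q$-sets span $\mathbb R^W$, so $g_{vo}$ is a number $\alpha_v$ independent of $o$. Hence the inequality has the form (5), and tightness on (a) and (b) gives (6).

For the converse, average (5) over all permutations of $W$. By (6), the average has $\alpha_v=\beta/(qw)$ and $z_e=\beta/(qS)$, so it is a positive multiple of (3). Each averaged inequality is valid, so each is tight wherever (3) is. ∎

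## 3 Cutting Planes

### 3.1 Flowers with $q\ge2$

Put $N_b=\max\{n-2(w-b),\ n-3S\}$, and define

$$p(b)=\begin{cases}-\,b(q-b)/N_b & 0\le b\le q,\\ b-q & q\le b\le w,\end{cases}\qquad\theta_b=p(b)-p(b-1).$$

Note that $n-2w\ge2$. On $[0,q]$, the function $-p$ is the minimum of $b(q-b)/(n-3S)$ and $b(q-b)/(n-2w+2b)$, and both are strictly concave. Also $\theta_q=(q-1)/N_{q-1}<1/2$. Therefore

$$\theta_1<\theta_2<\dots<\theta_q<\theta_{q+1}=\dots=\theta_w=1.$$

**Theorem 4** *Let $2\le q<S$ and $n\ge w+2S+1$. The facets of $R(G,S)$ containing $F_W$ are exactly*

$$x(E(W))\le M+\sum_{v\in W}\alpha_vs_v,\tag{7}$$

*where $\alpha$ is a permutation of $\theta$. There are $(S+q)!/S!$ of them, the flower inequality is their average, and $\dim F_W=\binom n2-w$.*

**PROOF.** We determine the cone of Lemma 3 in three steps.

(i) *The vector $z$ is constant.* Fix $u,v\in W$ and let $d_y=z_{uy}-z_{vy}$. Split $W\setminus\{u,v\}$ into sets $A'$ and $B'$ of sizes $S-1$ and $q-1$. Applying (6) to $B'\cup\{u\}$ and to $B'\cup\{v\}$ gives $d(A')=d(B')$.

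Both sets are nonempty, so exchanging an element between them shows that $d$ is constant. Their sizes differ, so $d=0$. Thus all $z_e$ equal one number $\zeta$, and (5) and (6) become

$$\zeta\,\big(x(E(W))-M\big)\le\sum_v\alpha_vs_v,\qquad\alpha(W)=\zeta S.$$

(ii) *Necessary conditions.* Make $W\setminus\{v\}$ a cluster, and put $v$ in a cluster of size $S$. This gives $\zeta(q-1)(S-1)\le(q-1)\,\alpha(W\setminus\{v\})$, that is, $\alpha_v\le\zeta$.

Summing over $v$ shows $\zeta\ge0$. If $\zeta=0$, then $\alpha=0$. So we normalize $\zeta=1$. From $\alpha(W)=S$ and $\alpha_v\le1$ we get $\alpha(B)\ge|B|-q$ for all $B\subseteq W$.

Now let $D\subset W$ have size $b$, with $1\le b<q$. The partition $\{W\setminus D,\ D\cup O\}$ gives

$$(q-b)(S-b)\le(q-b)(S-\alpha(D))+(n-w+b-S)\,\alpha(D).$$

This simplifies to $(n-2(w-b))\,\alpha(D)\ge-b(q-b)$.

Next use three clusters. The first consists of $S$ vertices of $W\setminus D$. The second consists of the other $q-b$ vertices of $W\setminus D$, completed to size $S$ from $O$. The third contains everything else. This gives $(n-3S)\,\alpha(D)\ge-b(q-b)$. Altogether,

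$$\alpha(W)=S,\qquad\alpha(B)\ge p(|B|)\quad\forall B\subseteq W.\tag{8}$$

(iii) *Conditions (8) make (7) valid.* Take a feasible partition with $m$ blocks on $W$. Let $B$ be a largest block, and let $j=\max\{|B|-S,0\}$. The cluster of $B$ has slack at least $j$. By convexity of $\binom{\cdot}{2}$,

$$x(E(W))-M\le\binom{S+j}2+\binom{q-j}2-M=j(S-q+j).$$

If every block has a nonnegative $\alpha$-sum, then $\sum_v\alpha_vs_v\ge j\,\alpha(B)\ge j(S+j-q)$, and (7) holds.

Otherwise, let $D$ be a block with the smallest $\alpha$-sum, so that $\alpha(D)<0$. By (8), $b=|D|<q$. If $j>0$, then $\alpha(B)>0$, so $D\ne B$. In either case $r=q-j-b\ge0$, and the edge count improves to

$$x(E(W))-M\le\binom{S+j}2+\binom b2+\binom r2-M=j(S-q+j)-br.\tag{9}$$

The slacks of the $m$ clusters meeting $W$ add up to at most $n-mS$. Hence

$$\sum_v\alpha_vs_v\ \ge\ j\,\alpha(B)+(n-mS-j)\,\alpha(D)\ =\ j\,\alpha(B\cup D)+(n-mS-2j)\,\alpha(D).$$

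If $m=2$, then $S+j=w-b$, so the last coefficient is $n-2(w-b)$. If $m\ge3$, it is at most $n-3S$. Either way it is at most $N_b$. Since $\alpha(D)<0$, conditions (8) give

$$\sum_v\alpha_vs_v\ge j(S+j+b-q)-b(q-b)=j(S-q+j)-br.$$

With (9), this proves (7).

By Lemma 3, our cone is the cone over the polytope (8). By Theorem 2, this polytope is the permutahedron of $\theta$. It has $w!/S!$ vertices and dimension $w-1$, and the average of its vertices is the coefficient vector of (3). ∎

**Example I.** For $S=4$, $q=2$ and $n=21$, the flower on $W=\{1,\dots,6\}$ is the average of the 30 facets obtained by permuting the indices in

$$x(E(W))\le7+s_3+s_4+s_5+s_6+\tfrac1{11}(s_2-s_1).$$

In general $\theta_1=-(q-1)/N_1$ is negative, and $N_1$ increases with $n$. So by (8), none of the inequalities (7) in Theorem 4 stays valid, with the same $\alpha$, on a larger graph.

For a given $W$, the most violated of these facets is found by sorting. Order the vertices by decreasing slack, and assign them $\theta_1,\theta_2,\dots$ in turn.

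### 3.2 Flowers with $q=1$

Step (i) above fails when $q=1$. Define

$$T_W=\{z\in\mathbb R^{E(W)}:\ z(\delta_W(u))=2\ \ \forall u\in W,\quad z(\delta_W(U))\ge2\ \ \forall\,\emptyset\ne U\subsetneq W\}.$$

This is the subtour elimination polytope without the constraints $z\ge0$. It is bounded, because the sets $U$ of size two give $z_e\le1$ and the degrees are fixed.

**Theorem 5** *Let $|W|=S+1$ and $n\ge3S+2$. The facets of $R(G,S)$ containing $F_W$ are exactly*

$$2s_v+\sum_{e\in E(W)}z_e(1-x_e)\ge2,\tag{10}$$

*where $v\in W$ and $z$ is a vertex of $T_W$.*

**PROOF.** Consider a valid inequality (5) satisfying (6). Take a partition of kind (b) with $B=\{v\}$, and move one more vertex of $O$ into the cluster of $v$. This shows $\alpha_v\ge0$, so $\beta=\alpha(W)\ge0$.

For $\emptyset\ne U\subsetneq W$, complete $U$ and $W\setminus U$ to clusters of size $S$. This shows $z(\delta_W(U))\ge\beta$.

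If $\beta=0$, then $\alpha=0$, and the sets of size two give $z\le0$. The degree equations then force $z=0$. So we normalize $\beta=2$, and obtain $\alpha\ge0$, $\alpha(W)=2$ and $z\in T_W$.

These conditions are also sufficient for validity. If $W$ is a single block, every $s_v$ is at least $1$, so the first sum in (5) is at least $2$ and the second is zero. If there are $m\ge2$ blocks $B_i$, the first sum is nonnegative and the second equals $\frac12\sum_iz(\delta_W(B_i))\ge m$.

So our cone is the cone over the product of a simplex and $T_W$. The vertices of this product give (10). ∎

**Example II.** The incidence vector of a Hamiltonian cycle $C$ on $W$ is a vertex of $T_W$. Indeed, its tight constraints fix $z(E(I))$ for every proper arc $I$ of $C$, and these values determine $z$ by inclusion and exclusion. So

$$x(C)\le S-1+2s_v$$

is a facet for each $v\in W$. It lifts the cycle inequality known from equipartition [5]. For $S=4$, the average of these five facets is inequality (31) of [8], the example used there to show that flowers need not be facets.

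The next theorem shows that $T_W$ has far more complicated vertices.

**Theorem 6** *Let $S\ge4$, $|W|=S+1$ and $n\ge3S+2$. Fix distinct $u,v\in W$, and let $W'=W\setminus\{u,v\}$. Let $a\cdot y\ge0$ define a facet of the cut cone on $W'$, scaled so that $\max_{|U|\ge2}a(E(U))/(|U|-1)=1$. Then*

$$z_{ij}=a_{ij},\qquad z_{uj}=z_{vj}=1-\tfrac12a(\delta_{W'}(j)),\qquad z_{uv}=3-S+a(E(W'))\qquad(i,j\in W')$$

*is a vertex of $T_W$, and so gives a facet (10) containing $F_W$.*

**PROOF.** The scaling is possible because a nonzero valid $a$ has a positive entry. The degree equations follow by substitution. For $U\subseteq W'$,

$$z(\delta_W(U\cup\{u\}))=2+a(\delta_{W'}(U)),\qquad z(\delta_W(U))=2|U|-2a(E(U)),$$

and the first formula also holds with $v$ in place of $u$. Hence $z\in T_W$.

Let $h$ sum to zero on every cut that is tight for $z$. We must show $h=0$. Put $d_j=h_{vj}-h_{uj}$, and call $U\subseteq W'$ a root if $a(\delta_{W'}(U))=0$. For a root $U$, both $U\cup\{u\}$ and $U\cup\{v\}$ are tight. Since $h$ has zero degrees, this gives

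$$h(\delta_{W'}(U))\pm d(U)=0.$$

Therefore $h=\mu a$ on $E(W')$ for some $\mu$, and $d(U)=0$ for every root $U$.

For $k\in W'$, let $d^k$ have the entry $d_j$ on each edge $jk$ of $E(W')$, and zeros elsewhere. Its sum on a cut is the $d$-sum of the side not containing $k$. Complements of roots are roots, so $d^k$ is a multiple of $a$.

Suppose $d_j\ne0$, and choose distinct $k,k'\in W'\setminus\{j\}$. Then $d^k$ and $d^{k'}$ are both nonzero, but only $d^k$ is nonzero on the edge $jk$. They cannot both be multiples of $a$. So $d=0$.

Finally, a set $U$ attaining the maximum in the scaling is tight, so $0=h(\delta_W(U))=-2\mu(|U|-1)$. Thus $\mu=0$, and the degree equations give $h=0$. ∎

## 4 Strength on Metric Problems

From now on the weights are **metric**: they are nonnegative and satisfy the triangle inequality. Distinct vertices may be at distance zero. The doubling constant is at most $\lambda$ if every ball can be covered by $\lambda$ balls of half its radius. For points in Euclidean space $\mathbb R^d$ we can take $\lambda=2^{O(d)}$.

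Let $P^*(G)$ be the convex hull of the incidence vectors of partitions into at most $\lfloor n/S\rfloor$ parts of any sizes. Its points satisfy all triangle, 2-partition and pigeon inequalities.

### 4.1 Flower Constraints of All Sizes

We extend (4) to every set $W$, with a slightly larger coefficient that is valid for all sizes. When all slacks are zero, the result is an inequality of the kind used for equipartition in [12].

**Lemma 7** *For every $W\subseteq V$, with $q=|W|\bmod S$, the inequality*

$$x(\delta(W))+\frac{S-q}{S+1}\,s(W)\ge q(S-q)\tag{11}$$

*is valid for $R(G,S)$.*

**PROOF.** Let $t$ be the sum of $|B|-S$ over the blocks $B$ with more than $S$ vertices. Then $s(W)\ge(S+1)t$, which proves (11) if $t\ge q$.

Suppose $t<q$. Each remaining block $B$ sends at least $f(|B|)$ edges of the partition out of $W$. The sizes of these blocks add up to $q-t$ modulo $S$. By subadditivity, $x(\delta(W))\ge f(q-t)\ge(q-t)(S-q)$. Adding the two bounds gives (11). ∎

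Both the large sets and the lifting are needed for a small gap.

**Theorem 8** *For every $S\ge2$, there are an instance on the line and a point $x\in P^*(G)$ with $\mathrm{OPT}\ge\frac{S-1}{10}\,c^Tx>0$. This point satisfies (1), all flower inequalities (2), and the unlifted inequalities $x(\delta(W))+s(W)\ge f(|W|)$ for all $W\subseteq V$.*

**PROOF.** Put a group $G_i$ of $S-1$ vertices at position $i$, for $i=1,\dots,4$. Put a group $G_0$ of $3S$ vertices at position $S^2+4$. Let $x=1$ inside each group, $x=1/(S-1)$ between $G_1,\dots,G_4$, and $x=0$ elsewhere.

Then $x$ is a convex combination of two partitions with at most $5\le\lfloor n/S\rfloor$ parts, and $c^Tx=10(S-1)$. The slacks are $2S$ on $G_0$ and $2$ elsewhere.

Let $a_i=|W\cap G_i|$. For any $W$,

$$x(\delta(W))+s(W)\ge2Sa_0+\sum_{i\ge1}a_i(S+1-a_i)\ge\sum_{i\ge0}f(a_i)\ge f(|W|).$$

Now let $|W|<2S$. A vertex of $W\cap G_i$, $i\ge1$, has at least $S-1$ neighbors outside $W$ in the other three small groups. Hence

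$$x(\delta(W))\ge a_0(3S-a_0)+\sum_{i\ge1}a_i(S-a_i)\ge f(|W|),$$

which implies (4).

A feasible partition that mixes $G_0$ with another group costs at least $S^2$. Otherwise the four small groups form at most three clusters. Then each of their $(S-1)^4$ transversals contains a pair in a common cluster. A pair lies in $(S-1)^2$ transversals, so $\mathrm{OPT}\ge(S-1)^2$. ∎

### 4.2 An Upper Bound

The following lemma adapts the reassignment arguments of [15] and [1].

**Lemma 9** *Let $I$ be a finite metric space of at least two sites, where site $i$ holds $n_i\ge5S/6$ items. Let $b_i=S-n_i$, and let $\ell_i$ be the distance from $i$ to the nearest other site. Let $X\subseteq I$, and suppose an integer flow of cost $T$ has net inflow at least $b_i$ at every $i\notin X$. Then the items can be moved, over a total distance of at most $14T+S\sum_{k\in X}\ell_k$, so that each site holds either no items or at least $S$.*

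**PROOF.** Decompose the flow into unit paths and cycles. For each $i\notin X$ with $b_i>0$, keep $b_i$ paths ending at $i$. The kept paths that start outside $X$ use only surplus items, and we move an item along each of them. Every site $i\notin X$ now lacks $e_i$ items, where $0\le e_i\le S/6$. The cost so far plus $\sum_ie_i\,c(i,X)$ is at most $T$.

Attach each site with $e_i>0$ to a nearest $k\in X$. Split the sites attached to $k$ into batches with $\sum e_i\in(S/3,S/2]$, and one remainder with $\sum e_i\le S/3$. For each of these sets, write $A=\sum e_ic_{ik}$.

Fill the remainder from $k$, at cost $A$. This leaves at least $S/2$ items at $k$.

In a batch, let $i$ and $i'$ be the members nearest and second nearest to $k$. Fill all members other than $i$ from $i$, at cost at most $2A$, and draw an arrow from $i$ to $i'$. These members lacked more than $S/6$ items in total, so $Sc_{ii'}\le2Sc_{i'k}\le12A$.

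Also draw an arrow from each $k\in X$ to its nearest other site, breaking ties by a fixed order on pairs. A site with no outgoing arrow now holds at least $S$ items. The only cycles of arrows are 2-cycles inside $X$.

Process the sites off the cycles from the leaves inward. A site that holds fewer than $S$ items at its turn sends them all along its arrow. Finally, if a site on a 2-cycle holds fewer than $S$ items, send them to its partner, which then holds at least $S$. Each arrow carries fewer than $S$ items, and the bound follows. ∎

**Theorem 10** *Let the weights be metric, with doubling constant at most $\lambda\ge2$. If $x\in[0,1]^E$ satisfies (1), and satisfies (11) for all $W\subseteq V$, then*

$$\mathrm{OPT}\le O(\log\min\{S,\lambda\})\cdot c^Tx,$$

*where the implied constant is absolute.*

**PROOF.** Let $H$ be the harmonic number of order $2\min\{S,\lceil\lambda\rceil^3\}$. We will assign the vertices to centers so that each center in use receives at least $S$ vertices, with total distance $O(H)\,c^Tx/S$.

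This suffices. We can split the vertices at each center into clusters of sizes between $S$ and $2S-1$. By the triangle inequality, their cost is at most $2S-2$ times the total distance.

(i) *Gathering the vertices at sites.* We use filtering, as in [14]. Let $r_v$ be the least radius of a closed ball around $v$ that contains $\lceil5S/6\rceil$ vertices. At most $\lceil5S/6\rceil-2\le\frac56(S-1)$ other vertices are closer to $v$ than $r_v$. By (1) and $x\le1$, we have $\sum_uc_{uv}x_{uv}\ge r_v\,x(\delta(v))/6$. Hence

$$\sum_vr_v\,x(\delta(v))\le12\,c^Tx.$$

Scan the vertices by increasing $r_v$, and make $v$ a site unless an existing site lies within distance $2r_v$. Send each vertex $v$ to its nearest site, which is within $2r_v$. The total distance is at most $24\,c^Tx/(S-1)$.

Distinct sites $i,j$ satisfy $c_{ij}>2\max\{r_i,r_j\}$. So the set $G_i$ sent to $i$ contains the ball of radius $r_i$ around $i$, and $n_i=|G_i|\ge5S/6$. If there is only one site, we are done.

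Otherwise let $I$ be the set of sites, and put $b_i=S-n_i$. Let $Sy_{ij}$ be the sum of $x$ over the edges between $G_i$ and $G_j$, and let $y_i=\sum_{j\ne i}y_{ij}$. By the triangle inequality,

$$\Lambda:=\sum_{\{i,j\}}y_{ij}c_{ij}\le\frac1S\Big(c^Tx+2\sum_vr_v\,x(\delta(v))\Big)\le\frac{25\,c^Tx}{S}.$$

Each vertex of $G_i$ has $x$-weight at least $b_i$ going out of $G_i$. Thus $Sy_i\ge n_ib_i$, and so $b_i\le\frac65y_i$.

(ii) *Using the flowers.* Call $J\subseteq I$ **light** if $\sum_{i\in J}y_i<S/8$. We claim that

$$b(J)\le2\,y(\delta(J))\qquad\text{for every light }J.\tag{12}$$

We may assume $\Delta=b(J)>0$. The positive $b_i$ in $J$ add up to less than $S/6$. Since $\Delta>0$, so do the surpluses $n_i-S$ of the other sites of $J$.

Let $W=\bigcup_{i\in J}G_i$. Then $q=|W|\bmod S=S-\Delta>5S/6$. Using $x\le1$ inside each $G_i$,

$$s(W)\le\sum_{i\in J}\big(n_i(n_i-S)+Sy_i\big)\le\frac{7S}6\cdot\frac S6+\frac{S^2}8<\frac{S^2}3.$$

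Now (11) gives $S\,y(\delta(J))=x(\delta(W))\ge\Delta(5S/6-S/3)$, which is (12).

(iii) *Choosing $X$.* For $X\subseteq I$, the least cost $T$ of a flow as in Lemma 9 is, by linear programming duality,

$$T=\max\Big\{\sum_ib_i\varphi_i:\ \varphi\ge0,\ \ \varphi=0\text{ on }X,\ \ |\varphi_i-\varphi_j|\le c_{ij}\Big\}.$$

If this maximum is finite, an optimal integer flow exists.

If $I$ is light, take $X=\emptyset$. Integrating (12) over the level sets $\{\varphi>\tau\}$, $\tau>0$, gives $T\le2\Lambda$, and Lemma 9 finishes the proof.

Otherwise, let $\rho_i$ be the least radius for which the closed ball $B(i,\rho_i)\subseteq I$ is not light. Then $|\rho_i-\rho_j|\le c_{ij}$. Scan these balls by increasing radius, and keep each one that is disjoint from those already kept. From each kept ball, put a site with the smallest $\ell_k$ into $X$. Then $c(i,X)\le3\rho_i$ for all $i$, and

$$S\sum_{k\in X}\ell_k\le8\sum_iy_i\ell_i\le16\Lambda.$$

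Fix an optimal $\varphi$. It satisfies $\varphi_i\le3\rho_i$. It remains to show that $T=O(H)\Lambda$.

(iv) *Cutting $I$ into light pieces.* We use the random partition of Calinescu, Karloff and Rabani [3], with varying radii as in Lee and Naor [11].

Let $D=\{i:b_i>0,\ \rho_i>0\}$. Scan $D$ by decreasing $\rho$, and put $i$ into a set $Z$ unless some $k$ already in $Z$ has $c_{ik}\le\rho_k/8$. Choose $\xi$ uniformly from $[1/8,1/4]$, and independently order $Z$ uniformly at random. For $k\in Z$, let $P_k$ consist of the sites $i$ for which $k$ is the first element of $Z$ with $c_{ik}\le\xi\rho_k$. The pieces $P_k$ are disjoint and light, and they cover $D$.

Say that $k\in Z$ is *near* $i$ if $c_{ik}\le\rho_k/4$. In that case $\frac34\rho_k\le\rho_i\le\frac54\rho_k$, so $k$ lies in the light ball $B(i,\rho_i/3)$. Each such $k$ has $y_k\ge5/6$, so fewer than $S$ elements are near $i$.

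These elements are also more than $\rho_i/10$ apart. The ball $B(i,\rho_i/3)$ can be covered by $\lambda^3$ balls of radius $\rho_i/24$, so at most $\lambda^3$ elements are near $i$.

Call $i$ and $j$ *separated* if some piece contains exactly one of them. Put $\rho_{ij}=\min\{\rho_i,\rho_j\}$. We claim that

$$\rho_{ij}\,\Pr[i,j\text{ are separated}]\le10H\,c_{ij}.\tag{13}$$

Assume $\rho_{ij}>0$. If $i$ and $j$ are separated, then the first ball $B(k,\xi\rho_k)$ that meets $\{i,j\}$ contains exactly one of them. List the elements $k$ near $i$ or $j$ by increasing $\min\{c_{ik},c_{jk}\}/\rho_k$.

The ball of the $h$-th element $k$ contains exactly one of $i,j$ with probability at most $8c_{ij}/\rho_k\le10c_{ij}/\rho_{ij}$. For such a $\xi$, the balls of all earlier elements of the list also meet $\{i,j\}$. So $k$ comes first with probability at most $1/h$. Summing over $h$ proves (13).

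(v) *Bounding $T$.* A site outside all pieces has $b_i\varphi_i\le0$. Applying (12) to the level sets of $\varphi$ within each piece,

$$
\begin{aligned}
T&\le\sum_{k\in Z}\int_0^\infty b\big(P_k\cap\{\varphi>\tau\}\big)\,d\tau\\
&\le2\sum_{\{i,j\}}y_{ij}\Big(|\varphi_i-\varphi_j|+2\min\{\varphi_i,\varphi_j\}\,\mathbf 1[i,j\text{ separated}]\Big).
\end{aligned}
$$

Take expectations, and use $\min\{\varphi_i,\varphi_j\}\le3\rho_{ij}$ together with (13). This gives $T\le2(1+60H)\Lambda$.

Lemma 9 now moves the vertices a further distance $O(H)\Lambda=O(H)\,c^Tx/S$. Since $H=O(\log\min\{S,\lambda\})$, the theorem follows. ∎

### 4.3 A Matching Lower Bound

The order of the bound in Theorem 10 cannot be improved by strengthening the coefficient of $s(W)$ in (11), even to zero.

**Theorem 11** *Whenever $\min\{S,\lambda\}$ exceeds an absolute constant, there are a metric instance with doubling constant at most $\lambda$ and a point $x\in P^*(G)$ such that $x(\delta(W))\ge f(|W|)$ for all $W\subseteq V$, and*

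$$\mathrm{OPT}\ge\Omega(\log\min\{S,\lambda\})\cdot c^Tx>0.$$

*In particular, $x$ satisfies (1), (2) and (11).*

**PROOF.** Let $m$ be the largest even integer at most $\min\{S,\lambda-1\}$. There is an absolute constant $\eta>0$ such that, for all large even $m$, some cubic graph $\Gamma$ on $m$ nodes has at least $\eta\min\{|J|,m-|J|\}$ edges leaving every node set $J$ [2].

Choose $b_1,\dots,b_m\in\{\lfloor S/m\rfloor,\lceil S/m\rceil\}$ with sum $S$. Put a group $G_i$ of $S-b_i\ge S/2$ vertices at node $i$, and use the path metric of $\Gamma$. Add a group $G_0$ of $2S$ coincident vertices at distance $S^3$ from the rest. There are $m+1\le\lambda$ distinct locations, and $n=(m+1)S$.

Let $x=1$ inside each group, $x=\varepsilon:=8/(\eta m)$ between groups adjacent in $\Gamma$, and $x=0$ elsewhere. Then $c^Tx\le12S^2/\eta$.

The edges of $\Gamma$ split into five matchings. For each matching, merge the matched groups, and give the resulting partition weight $\varepsilon$. Give the remaining weight $1-5\varepsilon\ge0$ to the partition into groups. This shows $x\in P^*(G)$.

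First let $U$ be the union of the groups at a node set $J$, with or without $G_0$. Then

$$f(|U|)=b(J)\,(S-b(J))\le\frac{2S^2}m\min\{|J|,m-|J|\}\le x(\delta(U)).$$

For a general $W$, form a random union $U$ by including each $G_i$ independently with probability $|W\cap G_i|/|G_i|$. Then $\mathbb E|U|=|W|$. The edges between groups contribute $\mathbb E\,x(\delta(U))$ to $x(\delta(W))$, and the edges inside groups contribute $\operatorname{Var}|U|$.

The function $f(a)+a^2$ is convex, since it interpolates $a^2$ linearly between multiples of $S$. By Jensen's inequality,

$$x(\delta(W))\ge\mathbb Ef(|U|)+\operatorname{Var}|U|\ge f(|W|).$$

Now take a feasible partition. If it mixes $G_0$ with another group, it costs at least $S^3$. Otherwise, move each cluster outside $G_0$ to the location of a member that minimizes the sum of the distances to the other members. If the total distance moved is $T$, the partition costs at least $ST/2$.

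Each node of $\Gamma$ now holds no vertices or at least $S$. There are only $(m-1)S$ vertices on $\Gamma$, so the set $X$ of empty nodes is nonempty. Emptying these nodes gives $T\ge|X|S/2$.

Every node $i\notin X$ has gained at least $b_i$ vertices, and $c(\cdot,X)$ is 1-Lipschitz. So we also have

$$T\ge\sum_ib_i\,c(i,X)\ge\frac S{2m}\sum_ic(i,X).$$

If $|X|>\sqrt m$, the first bound gives $T=\Omega(S\log m)$. Otherwise, at most $3\cdot2^r\sqrt m$ nodes lie within distance $r$ of $X$. Then half of the nodes are at distance $\Omega(\log m)$ from $X$, and the second bound gives $T=\Omega(S\log m)$. Hence $\mathrm{OPT}=\Omega(S^2\log m)$. ∎

## 5 Conclusions and Future Work

When at least $2S+1$ vertices lie outside $W$, we have characterized every facet containing a flower face. For $q\ge2$ the facets are explicit, and the best one for a given $W$ is found by sorting. For $q=1$ they range from lifted cycles to arbitrary facets of the cut cone.

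For metric weights, allowing flowers of all sizes lowers the worst-case gap from $\Omega(S)$ to $\Theta(\log S)$, and to a constant in the plane. The constants in our proof are large, so it does not account for the gaps of a few percent observed in [8]. It does suggest that a separation routine should also test sets with more than $2S$ vertices.

We have not studied the complexity of finding a violated set $W$, and we have not tested the new inequalities computationally. It would also be interesting to find an explicit family of inequalities in the edge variables whose gap is constant in every metric.
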